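# Local Consistency and Optimal Test Complexity of Ordering-based Causal Structure Learning with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokhtarian, Khorasani, Etesami and Kiyavash proved that the removable orders (r-orders) of a maximal ancestral graph (MAG) are the global minimizers of an edge-counting cost. We strengthen this theorem in two ways. First, every local minimizer is already an r-order, both for adjacent swaps with ties allowed and for strict descent over $n$ explicit repair moves. Second, we determine how many conditional independence tests the minimization requires. For $n$ variables and generalized in-degree $k$, the answer is $\Theta(n^2+(n-k)k^22^k)$. For recovering the graph we also obtain the exact leading constant, uniformly in $k$. This closes the factor-$k$ gap between the best known bounds, with or without unobserved variables. We also show that no fixed-parameter bound holds in terms of the maximum degree or the undirected clique size.

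## 1 Introduction

When some variables of a causal system are unobserved, the conditional independence (CI) relations among the others are described by a MAG $\mathcal G$. These relations determine $\mathcal G$ up to its Markov equivalence class (MEC). Ordering-based methods look for this class by optimizing a cost over orders of the variables.

Mokhtarian et al. (2023) attach an undirected graph $\mathcal G^\pi=(V,E^\pi)$ to each order $\pi$. Their main result (Theorem 2 there) is that the solutions of

$$\arg\min_\pi |E^\pi| \tag{1}$$

are exactly the r-orders of $\mathcal G$. This says nothing about local minima. Their hill-climbing method has no guarantee, and their exact method visits all $2^n$ subsets of the variables.

Let $k$ be the generalized in-degree defined in Section 2. For a directed acyclic graph (DAG), it is the maximum in-degree. Put

$$T(n,k)=\binom n2+(n-k)\,k(k+3)\,2^{k-3}+\binom k2 2^{k-2}.$$

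This paper makes three contributions.

1. We replace global by local optimality in the consistency theorem (Theorem 1). We also show that a polynomial-size neighborhood must either allow ties or depend on the data (Proposition 4).
2. We solve (1) and identify the MEC with at most $T(n,k)+n\binom k2$ tests, without knowing $k$ (Theorem 2).
3. We prove that every algorithm needs $T(n,k)-2nk$ tests to recover the skeleton, and $\Omega(T(n,k))$ tests merely to solve (1) (Theorem 3). Theorem 4 gives lower bounds in two other parameters.

### Related Work

For DAGs, Solus et al. (2021) and Lam et al. (2022) proved that greedy searches over orders are consistent. For MAGs, Bernstein et al. (2020) conjectured the analogous statement for a search over posets. Theorem 1 proves its counterpart for the cost (1), and does not settle the poset conjecture.

The best previous bounds in terms of $k$ are $O(n^2+nk^22^k)$ and $\Omega(n^2+nk2^k)$. They are due to Mokhtarian et al. (2021) for DAGs and Akbari et al. (2021) for MAGs; see also Mokhtarian et al. (2025). Their algorithms, MARVEL and L-MARVEL, scan variables by Markov boundary size and test each for removability. We borrow their boundary updates and show that the order can be built without testing removability. The resulting minimum-degree rule is a known heuristic in causal discovery (Solus et al. 2021).

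Proposition 3 also follows by iterating the decomposition theorems of Xie and Geng (2008) and Li et al. (2026). Proposition 1 parallels the description of collapsibility by minimal separators (arXiv:2510.09024). The swap argument in Theorem 1 is modeled on the classical fact that eliminating a simplicial vertex first never increases fill-in. Hiding one missing edge in a clique is the device behind earlier lower bounds (Mokhtarian et al. 2021; Zhang et al. 2024). Our gain comes from using $n-k$ overlapping cliques.

Two other parameters have been studied. FCI+ learns a MAG of maximum degree $d$ with $O(n^{2d+4})$ tests (Claassen et al. 2013). For DAGs whose essential graph has maximum undirected clique size $s$, Franquesa Monés et al. (2026) prove the bounds $n^{O(s)}$ and $2^{\Omega(s)}$. Theorem 4 shows that both upper bounds are optimal up to a constant factor in the exponent.

## 2 Preliminaries and Problem Description

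Graphs have directed and bidirected edges, and each vertex counts as its own ancestor. A path between $Y$ and $Z$ is *unblocked* given $S$ if its colliders lie in $\mathrm{Anc}(S\cup\{Y,Z\})$ and its non-colliders lie outside $S$. If there is no such path, we write $Y\perp Z\mid S$ and call $S$ a *separator*. Two variables of $W$ are *separable in* $W$ if they have a separator contained in $W$.

A graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. It is a MAG if, in addition, every non-adjacent pair has a separator. Throughout, $\mathcal G$ is a MAG over $V$, $n=|V|$, and $E$ is the edge set of its skeleton.

A *district* is a connected component of the bidirected edges. The *generalized in-degree* is

$$k=\max_{D\text{ a district}}|D\cup \mathrm{Pa}(D)|-1 .$$

This is the parameter $\Delta^+_{in}$ of Akbari et al. (2021), with the variable itself not counted.

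The *augmented graph* $\mathcal H^a$ joins two vertices if $\mathcal H$ has a *collider path* between them, that is, a path whose interior vertices are all colliders. We use four published facts.

- **(F1)** For $W\subseteq V$, the latent projection $\mathcal G_W$ is a MAG over $W$ with the same separations and ancestor relations within $W$ as $\mathcal G$ (Richardson and Spirtes 2002).
- **(F2)** In an ancestral graph $\mathcal H$, $Y\perp Z\mid S$ holds if and only if $S$ separates $Y$ from $Z$ in $(\mathcal H[\mathrm{Anc}(S\cup\{Y,Z\})])^a$ (Richardson and Spirtes 2002).
- **(F3)** The relation $\perp$, extended to sets, satisfies decomposition, weak union, contraction and intersection (Sadeghi and Lauritzen 2014).
- **(F4)** Given the skeleton and one separator for each non-adjacent pair, the complete FCI orientation rules identify the MEC (Zhang 2008).

For an order $\pi=(X_1,\dots,X_n)$, let $V_t=\{X_t,\dots,X_n\}$. The order is an *r-order* if, for each $t<n$, the induced subgraphs $\mathcal G[V_t]$ and $\mathcal G[V_{t+1}]$ have the same separations within $V_{t+1}$. It is a *c-order* if every variable precedes its parents. For $t<u$, the pair $\{X_t,X_u\}$ belongs to $E^\pi$ when it is not separable in $V_t$. Thus $E\subseteq E^\pi$. The *cost* of $\pi$ is $|E^\pi|$.

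### Problem Description

As in Mokhtarian et al. (2023), the distribution is faithful to $\mathcal G$ and CI tests are answered correctly. A *test* is a triple $(Y,Z,S)$, unordered in $Y$ and $Z$. Its *support* is $S\cup\{Y,Z\}$, and it is *positive* if $Y\perp Z\mid S$. Algorithms access $\mathcal G$ only through tests. The goal is to solve (1) and identify the MEC with as few tests as possible.

## 3 Removable Orders and Minimal Separators

We first describe r-orders by precedence constraints. All proofs are in the appendix.

**Definition 1 (record).** A *record* is a test $(Y,Z,S)$ in which $S$ is an inclusion-minimal separator. An order *respects* the record if the first element of its support is $Y$ or $Z$.

By the definition of $E^\pi$,

$$\{Y,Z\}\notin E^\pi\iff \pi\text{ respects some record }(Y,Z,S). \tag{2}$$

**Proposition 1.** *The following are equivalent: $\pi$ is an r-order; $\pi$ respects every record; $E^\pi=E$. Every c-order has these properties.*

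Hence records found under different orders never conflict, and a search can keep all of them.

## 4 Learning an R-order

### 4.1 Building an Order of Minimum Width

The *Markov boundary* of $X$ in $W$ is

$$\mathrm{Mb}_W(X)=\{Y\in W\setminus\{X\}: X\not\perp Y\mid W\setminus\{X,Y\}\}.$$

We write $\mathrm{Mb}_W[X]=\mathrm{Mb}_W(X)\cup\{X\}$.

**Definition 2 (bags and width).** The *bags* of $\pi$ are the sets $K_t=\mathrm{Mb}_{V_t}[X_t]$. Its *width* is $\max_t|K_t|-1$. A test is *local at step $t$* if its support contains $X_t$ and lies in $K_t$.

> **Algorithm 1: Greedy($\mathcal R$), for a set $\mathcal R$ of records.**
>
> Start with $W=V$. For $t=1,\dots,n$:
> 1. Call $X\in W$ *locked* if $X\in S$ for some $(Y,Z,S)\in\mathcal R$ with $Y,Z\in W$.
> 2. Let $X_t$ be an unlocked variable minimizing $|\mathrm{Mb}_W(X_t)|$, and delete it from $W$.
>
> Return $(X_1,\dots,X_n)$.

Algorithm 1 may delete non-removable variables and so create spurious edges. These mistakes never increase the width.

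**Proposition 2.** *Every order has width at least $k$. For every set $\mathcal R$ of records, Algorithm 1 returns an order of width exactly $k$ that respects $\mathcal R$. It uses at most $\binom n2+n\binom k2$ tests.*

Moreover, every spurious edge can be detected inside a single bag.

**Proposition 3.** *Let $\pi$ be any order and let $Y,Z$ be non-adjacent in $\mathcal G$. For some $t$, one of the following holds.*

*(i) One of $Y,Z$ is $X_t$ and the other lies in $V_t\setminus K_t$. In this case $K_t\setminus\{X_t\}$ is a separator.*

*(ii) Some record $(Y,Z,S)$ is local at step $t$.*

### 4.2 Local Minima of the Cost

For each pair outside $E^\pi$, choose a record that $\pi$ respects, and call this collection $\mathcal R(\pi)$. It is a by-product of computing $E^\pi$ if conditioning sets are tried in increasing size. Let $\mathcal R_t(\pi)$ be the set of records supported in $K_t$.

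**Definition 3 (repair).** The $t$-th *repair* of $\pi$ is $\pi^{(t)}=\mathrm{Greedy}(\mathcal R(\pi)\cup\mathcal R_t(\pi))$.

**Theorem 1 (Local consistency of the cost).** *Let $\pi$ be any order.*

1. *For every r-order $\tau$, there is a sequence of at most $\binom n2$ adjacent swaps from $\pi$ to $\tau$, none of which adds an edge to the associated graph.*
2. *Every repair has width $k$ and satisfies $E^{\pi^{(t)}}\subseteq E^\pi$. Furthermore, $\bigcap_{t=1}^nE^{\pi^{(t)}}=E$.*

*Consequently, the following are equivalent:*

- *(a) $\pi$ is an r-order;*
- *(b) $\pi$ solves (1);*
- *(c) no sequence of adjacent swaps with non-increasing cost leads from $\pi$ to a cheaper order;*
- *(d) none of the $n$ repairs of $\pi$ is cheaper than $\pi$.*

The equivalence of (a) and (b) is the theorem of Mokhtarian et al. (2023). By part 1, a search that proposes uniformly random adjacent swaps, and rejects only those that raise the cost, reaches an r-order with probability one. By part 2, the best repair removes at least a $1/n$ fraction of the spurious edges. Steepest descent over repairs therefore reaches an r-order within $\lceil 2n\ln n\rceil$ steps from any start.

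Strict descent over a small fixed neighborhood has no such guarantee.

**Proposition 4.** *Fix an order $\pi$ on $n\ge3$ variables. Suppose a set $\mathcal N$ of orders contains an order cheaper than $\pi$ for every DAG for which $\pi$ does not solve (1). Then $|\mathcal N|\ge2^{n-2}-1$.*

The hill-climbing method of Mokhtarian et al. (2023) examines at most $\binom n2$ swaps, so it can fail even with exact tests.

### 4.3 An Exact Algorithm

Proposition 3 allows all spurious edges to be removed in one pass.

> **Algorithm 2: ROL$_{\rm MB}$.**
> 1. Compute $\pi=\mathrm{Greedy}(\varnothing)$ and its bags.
> 2. For each $t$ and each $Y\in V_t\setminus K_t$, store $K_t\setminus\{X_t\}$ as a separator of $X_t$ and $Y$.
> 3. Perform all local tests of $\pi$ and store the separators found.
> 4. Join the pairs that have no stored separator, and run the second stage (Section 5).

**Theorem 2.** *For every MAG, Algorithm 2 returns the skeleton, the MEC and a solution of (1), using at most $T(n,k)+n\binom k2$ tests.*

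Step 1 reveals $k$ after polynomially many tests. All remaining tests are then fixed and can be run in parallel.

## 5 Second Stage: From Separators to the MEC

By Proposition 3, Algorithm 2 stores a separator for exactly the non-adjacent pairs. By (F4), this identifies the MEC with no further tests. The algorithm then picks a MAG in this class and returns one of its c-orders. Markov equivalent MAGs have the same records, so this is an r-order of $\mathcal G$ by Proposition 1.

## 6 Lower Bounds

Algorithms are deterministic unless stated otherwise.

**Theorem 3.** *Let $n\ge3$ and $1\le k\le n-1$.*

1. *There is a DAG of maximum in-degree $k$ on which every algorithm that recovers the skeletons of all DAGs performs at least $T(n,k)-2nk$ tests. A randomized algorithm with error probability at most $\delta<1/2$ performs at least $1-2\delta$ times as many in expectation.*
2. *Every algorithm that solves (1) for all DAGs of in-degree at most $k$ performs $\Omega(n^2+(n-k)k^22^k)$ tests on one of them.*

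Let $Q(n,k)$ be the least worst-case number of tests on MAGs of generalized in-degree $k$, among algorithms that identify the MEC of every MAG.

**Corollary 1.** *We have $T(n,k)-2nk\le Q(n,k)\le T(n,k)+n\binom k2$. Hence, uniformly in $1\le k\le n-1$,*

$$Q(n,k)=\Big(1+O\Big(\frac{\log^2n}{n}\Big)\Big)\,T(n,k).$$

*The same holds with DAGs in place of MAGs.*

Since $k$ can be large when $s$ or $d$ is small, one might hope for a bound of the form $f(s)\,n^{O(1)}$ or $f(d)\,n^{O(1)}$. Neither exists.

**Theorem 4.**

1. *Let $s\ge2$ and $n\ge2s$. Every algorithm that recovers the skeletons of all DAGs performs at least $\binom n2\binom{n-2}{s-1}$ tests on some DAG whose essential graph has no undirected clique larger than $s$.*
2. *Let $r\ge1$, $m\ge3$ and $n=4m(r+1)+1$. Every algorithm that recovers the skeletons of all MAGs of maximum degree $d=4r+2$ performs at least $\lfloor (m-1)^r/2\rfloor$ tests on one of them.*

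The first bound is $n^{\Omega(s)}$ for $s\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed. The second is $\Omega(n^{(d-2)/4})$ for fixed $d$. It relies on unobserved variables, since $k\le d$ for DAGs.

## 7 Conclusion, Limitations and Future Work

The r-order cost is locally consistent, and it can be minimized with an optimal number of tests up to a constant factor. For identifying the MEC, Algorithm 2 also attains the optimal leading constant. For $k\le n/2$ its order of growth equals that of L-MARVEL, which Theorem 3 shows cannot be improved.

The results assume faithfulness, exact tests and no selection bias, and we report no experiments. Algorithm 1 uses large conditioning sets, and a repair may move many variables. We give no bound on the time that random swaps spend among orders of equal cost. Finite-sample guarantees and the exact exponent in terms of $d$ are left open.

# Appendix

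## A Markov Boundaries

The following facts are essentially known (see Akbari et al. 2021). We prove them in the form we need.

**Lemma 1.** *Let $W\subseteq V$ and $\mathcal H=\mathcal G_W$.*

*(a) If $X\in W$ and $Y\in W\setminus\mathrm{Mb}_W[X]$, then $X\perp Y\mid\mathrm{Mb}_W(X)$.*

*(b) If $U\subseteq W$ is closed under ancestors in $\mathcal H$, then $\mathrm{Mb}_U[X]\subseteq\mathrm{Mb}_W[X]$ for all $X\in U$.*

*(c) Suppose also that $Z\in U$ has no child in $\mathcal H[U]$, and let $D$ be its district there. Then $\mathrm{Mb}_U[Z]=D\cup\mathrm{Pa}_{\mathcal H}(D)$, and $\mathrm{Mb}_U[Z]\subseteq\mathrm{Mb}_U[X]$ for every $X\in\mathrm{Mb}_U(Z)$.*

*(d) Let $X,Y,Z\in W$ be distinct, with $Y,Z$ not both in $\mathrm{Mb}_W(X)$. Then $Z\in\mathrm{Mb}_{W\setminus\{X\}}(Y)$ if and only if $Z\in\mathrm{Mb}_W(Y)$.*

*Proof.* By (F1) and (F2), $\mathrm{Mb}_W(X)$ is the neighborhood of $X$ in $\mathcal H^a$. It separates $X$ from $Y$ in every subgraph of $\mathcal H^a$, so (F2) gives (a). Likewise, $\mathrm{Mb}_U(X)$ is the neighborhood of $X$ in the subgraph $(\mathcal H[U])^a$, which gives (b).

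In (c), every edge of $\mathcal H[U]$ at $Z$ has an arrowhead at $Z$. The collider paths from $Z$ therefore reach exactly $D\cup\mathrm{Pa}_{\mathcal H}(D)$. Any two vertices of this set are joined by a collider path with interior in $D$. So the set is a clique of $(\mathcal H[U])^a$, which gives the inclusion.

For (d), assume by symmetry that $Y\notin\mathrm{Mb}_W(X)$, and put $R=W\setminus\{X,Y,Z\}$. Then $Y\perp X\mid R\cup\{Z\}$. Given this, (F3) shows that each of $Y\perp Z\mid R\cup\{X\}$ and $Y\perp Z\mid R$ is equivalent to $Y\perp\{X,Z\}\mid R$. ∎

Algorithm 1 computes the boundaries in $V$ with $\binom n2$ tests. By (d), after deleting $X$ it needs to retest only the pairs inside $\mathrm{Mb}_W(X)$.

## B Technical Proofs

### Proof of Proposition 1

Let $\pi$ be an r-order. By induction, $\mathcal G[V_t]$ and $\mathcal G$ have the same separations within $V_t$. Suppose the support of a record $(Y,Z,S)$ starts with $X_t\in S$. A path of $\mathcal G[V_{t+1}]$ that is unblocked given $S\setminus\{X_t\}$ is also unblocked in $\mathcal G[V_t]$ given $S$. Hence $S\setminus\{X_t\}$ is a separator in $\mathcal G[V_{t+1}]$, and so in $\mathcal G$. This contradicts minimality, so $\pi$ respects every record.

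If $\pi$ respects every record, then $E^\pi=E$ by (2).

Suppose $E^\pi=E$. Then every non-adjacent pair in $V_t$ is separable in $V_t$, so $\mathcal G_{V_t}$ and $\mathcal G[V_t]$ have the same skeleton. In both graphs, the type of each edge is determined by the ancestor relation of $\mathcal G$. The two graphs are thus equal for every $t$, and $\pi$ is an r-order by (F1).

Finally, (F2) shows that if $S$ separates $Y$ and $Z$, then so does $S\cap\mathrm{Anc}(\{Y,Z\})$. A minimal separator therefore consists of ancestors of $Y$ or $Z$, and every c-order respects it. ∎

### Proof of Proposition 2

*Lower bound on the width.* Choose a district $D$ such that $F=D\cup\mathrm{Pa}(D)$ has size $k+1$. Let $X_t$ be the first element of $F$ in the given order. Every other $Y\in F$ is joined to $X_t$ by a collider path inside $F\subseteq V_t$. This path is unblocked given $V_t\setminus\{X_t,Y\}$, so $F\subseteq K_t$.

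*The algorithm.* Fix a c-order $\tau$ of $\mathcal G$. For $Z\in W$, let $W_Z$ consist of $Z$ and the elements of $W$ that follow it in $\tau$. By (F1), $W_Z$ is closed under ancestors in $\mathcal G_W$ and contains no child of $Z$. We show that the algorithm maintains

$$|\mathrm{Mb}_{W_Z}(Z)|\le k\quad\text{for all }Z\in W. \tag{3}$$

For $W=V$, this follows from Lemma 1(c), since a district of an induced subgraph lies in a district of $\mathcal G$.

Assume (3), and let $Z_0$ be the first element of $W$ in $\tau$. It is unlocked because $\tau$ respects every record, and $W_{Z_0}=W$. So the algorithm can proceed, and the variable $X$ it selects has $|\mathrm{Mb}_W(X)|\le k$.

Take $Z\in W\setminus\{X\}$ and put $U=W_Z$. If $X\notin\mathrm{Mb}_U(Z)$, deleting $X$ leaves this boundary unchanged. This is trivial when $X\notin U$, and is Lemma 1(d) otherwise. If $X\in\mathrm{Mb}_U(Z)$, parts (d), (c) and (b) give, in turn,

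$$\mathrm{Mb}_{U\setminus\{X\}}[Z]\subseteq\mathrm{Mb}_U[Z]\cup\mathrm{Mb}_U[X]=\mathrm{Mb}_U[X]\subseteq\mathrm{Mb}_W[X].$$

The last set has at most $k+1$ elements, so (3) persists. Hence the output has width $k$.

For $(Y,Z,S)\in\mathcal R$, no element of $S$ is deleted while both $Y$ and $Z$ remain. So the output respects $\mathcal R$. The number of tests follows from Appendix A. ∎

### Proof of Proposition 3

The separator claimed in (i) is given by Lemma 1(a).

Let $t$ be the largest index such that $Y,Z$ lie in $V_t$ and are separable there. Put $X=X_t$ and $\mathcal H=\mathcal G_{V_t}$, and let $U$ be the set of ancestors of $\{Y,Z\}$ in $\mathcal H$. By (F2), $Y$ and $Z$ are non-adjacent in $(\mathcal H[U])^a$. By Lemma 1(a), both $\mathrm{Mb}_U(Y)$ and $\mathrm{Mb}_U(Z)$ are separators.

Suppose $X\in\{Y,Z\}$, say $X=Z$. If (i) fails, then $Y\in K_t$. Also $\mathrm{Mb}_U[Z]\subseteq K_t$ by Lemma 1(b). A minimal separator inside $\mathrm{Mb}_U(Z)$ gives (ii).

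Suppose $X\notin\{Y,Z\}$. By the choice of $t$, every separator in $V_t$ contains $X$. Thus $X\in\mathrm{Mb}_U(Y)\cap\mathrm{Mb}_U(Z)$, and Lemma 1(b) gives $Y,Z\in K_t$. By acyclicity one of the two, say $Z$, has no child in $\mathcal H[U]$. Then $\mathrm{Mb}_U[Z]\subseteq K_t$ by Lemma 1(c) and (b). A minimal separator inside $\mathrm{Mb}_U(Z)$ contains $X$ and gives (ii). ∎

### Proof of Theorem 1

*Part 1.* For $i=1,\dots,n$, move the $i$-th variable $X$ of $\tau$ leftward to position $i$. This takes at most $n-i$ adjacent swaps.

Suppose one of these swaps makes a record $(Y,Z,S)$ cease to be respected. The swap can change the first element of a set only to $X$. So $X\in S$, and $X$ is now first in the support. The support then avoids the first $i-1$ variables of $\tau$, which already precede $X$. Hence $X$ is also first in the support under $\tau$, contradicting Proposition 1. By (2), no swap adds an edge.

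*Part 2.* By Proposition 2, $\pi^{(t)}$ has width $k$ and respects $\mathcal R(\pi)$. So $E\subseteq E^{\pi^{(t)}}\subseteq E^\pi$ by (2).

Let $\{Y,Z\}\in E^\pi\setminus E$. Case (i) of Proposition 3 would put this pair outside $E^\pi$. So some $\mathcal R_t(\pi)$ contains a record for the pair, and $\{Y,Z\}\notin E^{\pi^{(t)}}$.

*The equivalences.* Proposition 1 and $E\subseteq E^\pi$ give (a)⇒(b). Clearly (b) implies (c) and (d). If (a) fails, then $E^\pi\supsetneq E$. Part 1 then refutes (c), and part 2 refutes (d). ∎

### Proof of Proposition 4

Let $Y,Z$ be the last two variables of $\pi$. Split the others into a nonempty set $S$ and its complement $P$. Take a complete DAG on $S$, and add all edges from $S$ to $\{Y,Z\}$ and from $\{Y,Z\}$ to $P$.

The records are $(Y,Z,S)$ and the triples $(X,X',\{Y,Z\})$ with $X\in P$ and $X'\in(P\cup S)\setminus\{X\}$. The order $\pi$ respects all but the first, so it costs $|E|+1$. A cheaper order must respect all of them. In such an order, no element of $S$ precedes both $Y$ and $Z$. Taking $X'\in S$ then shows that every element of $P$ does. So a cheaper order determines $P$, and there are $2^{n-2}-1$ choices of $P$. ∎

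### Proof of Theorem 2

Correctness was shown in Section 5. A bag of size $j+1$ has

$$g(j)=j2^{j-1}+\binom j2 2^{j-2}=j(j+3)2^{j-3}$$

local tests. The first term counts those with $X_t$ in the tested pair, and the second those with $X_t$ in the conditioning set. By Proposition 2, $|K_t|-1\le\min(k,n-t)$. Also $\sum_{j<k}g(j)=\binom k2 2^{k-2}$, since both sides count all tests on $k$ variables. Step 3 thus uses at most

$$(n-k)g(k)+\binom k2 2^{k-2}=T(n,k)-\binom n2$$

tests. Step 1 uses at most $\binom n2+n\binom k2$, and the other steps use none. ∎

### Proof of Theorem 3

Split $V$ into sets $B$ and $I$ with $|B|=k$. Let $\mathcal G_0$ consist of a complete DAG on $B$ and all edges from $B$ to $I$. Its positive tests are the triples $(X,X',S')$ with $X,X'\in I$ and $B\subseteq S'$.

Call a test $q=(Y,Z,S)$ *critical* if its support lies in $B\cup\{X\}$ for some $X\in I$, excluding the $k(n-k)$ tests $(X,b,B\setminus\{b\})$ with $b\in B$. There are $T(n,k)-\binom n2-k(n-k)$ critical tests.

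**Claim.** For each critical $q$, some DAG $\mathcal G_q$ of in-degree at most $k$ differs from $\mathcal G_0$ on the test $q$ alone.

Let $C$ be the part of $B\cup\{X\}$ outside the support of $q$. List $B\cup\{X\}$ as $S,Y,Z,C$, and draw all forward edges except $Y\to Z$. Give each vertex of $I\setminus\{X\}$ the parent set $B$. The in-degrees are at most $k$. The non-adjacent pairs are $\{Y,Z\}$ and the pairs in $I$.

*The pair $\{Y,Z\}$.* Each element of $S$ is a common parent. Each vertex outside the support is a common child or a child of one. This is clear if $Y,Z\in B$. Otherwise it holds because $C$ is a nonempty subset of $B$, by criticality. So $S$ is the only possible separator, and it is one by (F2).

*A pair in $I$.* One member $X'\ne X$ is childless with parent set $B$, so every conditioning set $S'\supseteq B$ is a separator. If some $b\in B\setminus S'$ is adjacent to both members, it gives an unblocked path. The only other case is that the pair is $\{X,X'\}$, $\{Y,Z\}=\{X,b\}$ and $B\setminus S'=\{b\}$. Then $X'\leftarrow b\to c\leftarrow X$ is unblocked for any $c\in C$. This proves the claim.

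*Part 1.* Adding an edge between two vertices of $I$ to $\mathcal G_0$ changes only tests of that pair. Indeed, every other pair in $I$ still contains a childless vertex with parent set $B$.

Form one block for each critical test, and one block consisting of all tests of each pair in $I$. The blocks are disjoint, and their number is

$$T(n,k)-\binom n2-k(n-k)+\binom{n-k}2=T(n,k)-2k(n-k)-\binom k2\ge T(n,k)-2nk .$$

For each block, some DAG with a different skeleton agrees with $\mathcal G_0$ outside that block. A run on $\mathcal G_0$ that misses the block gives the same output on both graphs, and is wrong on one. So the block is queried with probability at least $1-2\delta$, where $\delta=0$ in the deterministic case. Summing over the blocks proves part 1.

*Part 2.* The output $\pi$ on $\mathcal G_0$ respects each record $(X,X',B)$. So at least $n-k-1$ elements of $I$ precede all of $B$. If $k=n-1$, all tests are negative for every choice of $B$, so we may take $I$ to consist of the first variable of $\pi$. In all cases, at least $(n-k)/2$ elements $X\in I$ precede $B$.

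For such an $X$, consider the $\binom k2 2^{k-2}$ critical tests $q=(Y,Z,S)$ with $X\in S$. Each is a record of $\mathcal G_q$ that $\pi$ does not respect, so each must have been performed. This gives $\frac{n-k}2\binom k2 2^{k-2}$ tests.

Now run the algorithm on the empty graph. Suppose three pairs that are never tested form a triangle $X,Y,Z$, with $X$ first in the output. The DAG whose only edges are $Y\leftarrow X\to Z$ gives the same answers, and the output does not respect its record $(Y,Z,\{X\})$. So the untested pairs contain no triangle. By Mantel's theorem, at least $\binom n2-n^2/4$ pairs are tested. The larger of the two bounds proves part 2. ∎

### Proof of Corollary 1

The inequalities are Theorems 2 and 3, and both error terms are at most $2nk^2$. If $k\le2\log_2n$, use $T(n,k)\ge\binom n2$. Otherwise use $T(n,k)\ge k^22^{k-3}\ge k^2n^2/8$. ∎

### Proof of Theorem 4

*Part 1.* Arrange the vertices in layers: first $s-1$ singletons, then at least one layer of size two, and finally $s-1$ or $s$ singletons, according to the parity of $n$. Draw all edges from earlier to later layers.

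Every edge leaving a two-element layer $\{Y,Z\}$ lies in a v-structure, so it is directed in the essential graph. The same holds for an edge from an initial singleton $X$ to a final singleton, since reversing it would force the new v-structure $Y\to X\leftarrow Z$. Undirected cliques therefore have size at most $s$.

The only separator of a two-element layer is the union of the earlier layers. These unions have distinct sizes between $s-1$ and $n-s-1$. Under a uniformly random labeling, a fixed test is thus positive with probability at most $1/M$, where $M=\binom n2\binom{n-2}{s-1}$.

Consider the first $M-1$ tests made on a complete DAG, or all of them if there are fewer. By the union bound, some labeling makes them all negative. On that labeled DAG the algorithm has not yet excluded the complete DAG, so it makes at least $M$ tests.

*Part 2: construction.* Take a vertex $X$ and vertices $A^b_{j,l}$, $C^b_{j,l}$ for $b\in\{0,1\}$, $0\le j\le r$ and $1\le l\le m$. Whenever the indices are in range, draw

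$$A^b_{j,l}\to C^b_{j,l},\qquad C^b_{j,l}\to C^b_{j,l+1},$$
$$A^b_{0,l}\leftrightarrow A^b_{0,l+1},\qquad A^b_{0,l}\leftrightarrow C^{1-b}_{j,l},\qquad A^b_{0,l}\leftrightarrow A^b_{j,l}\ \ (j\ge1).$$

For $u\in\{1,\dots,m-1\}^r$, obtain $\mathcal G_u$ by adding, for both $b$ and all $j\ge1$,

$$C^b_{0,m}\to X,\qquad C^b_{j,u_j}\to X,\qquad A^b_{j,u_j+1}\leftrightarrow X.$$

The maximum degree is $4r+2$, and different $u$ give different skeletons.

Let $D_b$ consist of all the vertices $A^b_{j,l}$ and $C^{1-b}_{j,l}$. Any two of them are joined by a bidirected path whose interior consists of vertices $A^b_{0,l}$, which are ancestors of $X$. A vertex $A^b_{j,l}$ has no parents and no proper descendant in $D_b$. Also, $X$ is childless and $A^b_{j,u_j+1}$ is not its ancestor. Hence $\mathcal G_u$ is ancestral.

*Maximality.* Suppose that non-adjacent vertices $Y\ne X$ and $Z$ have no separator. By (F2), there is a collider path $Y,Q_1,\dots,Q_h,Z$ inside $\mathrm{Anc}(\{Y,Z\})$. Since the graph is ancestral, $Q_1$ is an ancestor of $Z$ but not of $Y$, and $Q_h$ is an ancestor of $Y$ but not of $Z$. This rules out $Y\to Q_1$ and $Z\to Q_h$, so the path is bidirected.

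The childless vertex $X$ is not interior, so $Y,Q_1,\dots,Q_h$ lie in one set $D_b$. The vertex $Q_h$ has two bidirected edges, so it is some $A^b_{j,l}$. But it has the proper descendant $Y\in D_b$, a contradiction. Thus $\mathcal G_u$ is a MAG.

*Tests.* By (F2), a test whose support omits $X$ has the same answer for all $u$. Consider a test $(Y,Z,S)$ whose support $L$ contains $X$. The set $F=\mathrm{Anc}(L\setminus\{X\})$ does not depend on $u$. Say that $u$ *fits side $b$* if, for every $j\ge1$, the least $l$ with $A^b_{j,l}\notin F$ is $u_j+1$. At most two vectors fit some side. We show that the test is negative for every other $u$.

If $u$ does not fit side $b$, then for some $j\ge1$ one of the following holds.

- We have $A^b_{j,u_j+1}\in F$. In this case take the edge $A^b_{j,u_j+1}\leftrightarrow X$.
- We have $A^b_{j,l}\notin F$ for some $l\le u_j$. In this case take the directed path from $A^b_{j,l}$ to $X$. It avoids $L\setminus\{X\}$.

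Prepending a bidirected path in $D_b$ connects any vertex of $L\cap D_b$ to $X$. The resulting path lies in $\mathrm{Anc}(L)$, has no non-collider in $S$, and ends with an arrowhead at $X$.

If $X\in\{Y,Z\}$, the path from the other tested variable is unblocked. If $X\in S$, join the paths from $Y$ and from $Z$ at $X$. This gives a walk inside $\mathrm{Anc}(L)$ on which elements of $S$ occur only as colliders. Both properties survive shortcutting at a repeated vertex, so there is again an unblocked path.

An adversary now answers negatively every test whose support contains $X$, and answers the others truthfully. After $q$ tests, at least $(m-1)^r-2q$ of the graphs $\mathcal G_u$ are consistent with the answers. The algorithm cannot stop while two remain, so it makes at least $\lfloor(m-1)^r/2\rfloor$ tests on one of them. ∎
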